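# When Shrinkage Toward Population Means Recovers Missing Cell Types in Tri-Factor Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

When some cell-type signatures are missing and every sample contains every cell type, bulk expression has many exact non-negative factorizations. ARTdeConv chooses among them with a quadratic penalty that shrinks the proportions toward population means, using inverse ranges as weights. We ask when this choice is right in the limit of a small penalty. For one missing type, under a mild moment condition, we give a necessary and sufficient condition that a linear program can check. For any number of missing types, we prove that the penalty selects the true signatures and their labels under three conditions: the proportions have Dirichlet-type second moments, the weights are suitably ordered, and the signatures have marker genes or are sufficiently scattered after rescaling. Marker positions need not be known. For weights that are powers of the true means, we find sharp intervals of valid exponents in concentrated populations. When the truth is selected, global near-minimizers are consistent up to explicit scale factors. These factors bias the reported proportions and mRNA amounts even when the reference means are correct, and one regression removes the bias in the proportions.

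**Keywords:** Cell-type deconvolution, Identifiability, Majorization, Non-negative matrix factorization

## 1. Introduction

Reference signatures are often available for only some of the cell types in a tissue, while typical proportions are known for all of them. Several deconvolution methods therefore use population information on the proportions (Rahmani et al., 2018; Li et al., 2020). ARTdeConv (Liu et al., 2024) adds it to a tri-factor non-negative matrix factorization (NMF) as a ridge penalty, centered at the population means and weighted by the inverse population ranges.

The identifiability results of Liu et al. concern the model with a known marker pattern. Their estimator does not impose that pattern on the missing types. If every sample contains every type, a continuum of factorizations fits equally well, and the penalty decides which is reported. Does it choose the true one?

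Existing NMF theory does not settle this. Uniqueness without a penalty needs zeros in both factors (Donoho and Stodden, 2003; Huang et al., 2014). When only one factor is sufficiently scattered, the standard guarantees use a determinant criterion (Fu et al., 2018; Barbarino et al., 2025; Vu Thanh and Gillis, 2026). Quadratic criteria are simpler to optimize and are widely used (Berman et al., 2004; Huck et al., 2010; Qi et al., 2026), but we know of no comparable guarantee for the criteria in those papers.

Two results come closest. Javadi and Montanari (2020) prove robustness for a quadratic criterion, assuming that the truth minimizes it with a margin. Dorrell et al. (2026) characterize recovery by a non-negative autoencoder that penalizes the scattered factor itself, together with encoder and decoder weights. The idea of adapting a scattering condition to second moments appears in their work. In ARTdeConv the penalty acts on the proportions, whereas the zeros are in the signatures.

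In this article we give conditions under which this penalty recovers the truth. With one missing type and a mild moment condition, we characterize recovery exactly. With several, we assume Dirichlet-type second moments and ordered weights, and obtain global recovery from two inequalities for enclosing simplices. Determinant criteria need no such moment assumption, but they leave the components unlabeled, whereas here the weights also determine the labels. We then show that the ordering conditions matter, and derive the limit of the estimator under noise.

Section 2 sets up the problem and Section 3 gives the recovery theorems. Section 4 studies the weights, and Section 5 treats consistency and bias. All proofs are in the Supplementary Material.

## 2. Model

### 2.1. Notation

There are $m$ genes, $n$ samples and $K\ge2$ cell types. Types $1,\dots,K_0$ have known signatures, where $0\le K_0<K$, and the others are *missing*. We write $e_k$ for a coordinate vector, $\mathbf 1$ for a vector of ones, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The norms $\|\cdot\|_m$, $\|\cdot\|_n$ and $\|\cdot\|_{mn}$ are $\|\cdot\|$ divided by $\sqrt m$, $\sqrt n$ and $\sqrt{mn}$. The increasing rearrangement of $x_1,x_2,\dots$ is $x_{(1)}\le x_{(2)}\le\cdots$. The dual of a cone $\mathcal L$ is $\mathcal L^*=\{x: g^\top x\ge0 \text{ for all } g\in\mathcal L\}$.

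### 2.2. Tri-factor Model and Estimator

The model is
$$Y=\Theta\,\mathrm{diag}(s)P+\epsilon .$$
The signatures $\theta_k\ge0$ are the columns of $\Theta$, and the $s_k>0$ are mRNA amounts. The matrix $P\ge 0$ has rows $p_k$ and unit column sums. Both $\Theta$ and $P$ have rank $K$.

Given reference means $\mu_k>0$ and ranges $r_k>0$, twice the ARTdeConv objective is
$$
L=\|Y-\Theta'\mathrm{diag}(s')P'\|_{mn}^2+a\sum_{k\le K_0}\|\theta'_k-\theta_k\|_m^2+\alpha_2\sum_{k>K_0}\|\theta_k'\|^2+b\sum_{k}\frac{\|p'_k-\mu_k\mathbf 1\|_n^2}{r_k}.
$$
Here $a=m\alpha_1$ and $b=n\beta$ in the notation of Liu et al. The constraints are $\Theta',P'\ge0$ and $s'>0$. The columns of $P'$ are normalized only after fitting.

Shrinking a missing signature while inflating its $s_k'$ reduces the $\alpha_2$ term and changes nothing else, so the infimum need not be attained. We study *near-minimizers* $(\hat\Theta,\hat s,\hat P)$, meaning points with $L\le\inf L+b^2$.

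### 2.3. The Score of a Factorization

Let $\bar p_k$ be the mean of $p_k$. Let $U$ have rows $u_k=p_k/\bar p_k$, and put
$$G=\Theta\,\mathrm{diag}(s_k\bar p_k),\qquad C=UU^\top/n,\qquad w_k=\mu_k^2/r_k .$$
The noiseless data are $X=GU$. Also $C_{kk}=1+\mathrm{CV}_k^2$, where $\mathrm{CV}_k$ is the coefficient of variation of type $k$. The *gene cone* $\mathcal K\subseteq\mathbb R_+^K$ is the convex cone generated by the rows of $G$.

Because $s'$ is free, the scale of each row of $P'$ is chosen by the penalty alone. For a row $cu$, where $u$ has mean one,
$$
\frac{\|cu-\mu_k\mathbf 1\|_n^2}{r_k}=w_k-\frac{w_k}{\|u\|_n^2}+\frac{\|u\|_n^2}{r_k}\Big(c-\frac{\mu_k}{\|u\|_n^2}\Big)^2. \tag{1}
$$

Every exact factorization of $X$ with $K$ components has the form $(GB)(B^{-1}U)$. Call an invertible $B$ *admissible* if:

- $B\mathbf 1=\mathbf 1$, so that the rows of $B^{-1}U$ have mean one;
- its columns lie in $\mathcal K^*$, so that $GB\ge0$;
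- $Be_k$ is a positive multiple of $e_k$ for each $k\le K_0$.

By (1), the penalty prefers the factorization with the largest *score*
$$
F(B)=\sum_{k=1}^K\frac{w_k}{(B^{-1}CB^{-\top})_{kk}} .
$$

**Definition 1.** The truth is *selected* if $F(B)<F(I)$ for every admissible $B\ne I$. A *rival* is an admissible $B$ with $F(B)>F(I)$ and $B^{-1}U\ge0$.

Selection depends only on $(C,\mathcal K,w)$ and $K_0$. Theorems 1–3 establish it for any positive definite $C$ and closed convex cone $\mathcal K\subseteq\mathbb R^K_+$ meeting their hypotheses. Section 5 shows that selection gives consistency up to scale, and that a rival prevents it.

The fit alone cannot decide. If $P>0$, $l$ is missing and $k\ne l$, then $B=I+\varepsilon e_k(e_l-e_k)^\top$ gives another non-negative factorization for every small $\varepsilon>0$.

## 3. Recovery Analysis

### 3.1. One Missing Cell Type

Define
$$N_{kl}=w_k(C_{kk}-C_{kl})/C_{kk}^2,$$
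and let $N_{\cdot l}$ be the $l$-th column of this matrix. The following condition is necessary for any number of missing types.

**Proposition 1.** *Let $P>0$. If $N_{\cdot l}\notin\mathcal K$ for some missing type $l$, there is a rival.*

For one missing type, the setting of the applications in Liu et al., it is also sufficient.

**Theorem 1** (One missing type)**.** *Let $K_0=K-1$ and suppose that $C_{kK}\ge C_{kk}/2$ for all $k<K$. If $N_{\cdot K}\in\mathcal K$, the truth is selected. If $N_{\cdot K}\notin\mathcal K$ and $P>0$, there is a rival.*

By the Cauchy–Schwarz inequality, the moment condition holds whenever all $\mathrm{CV}_k\le1/\sqrt3$, whatever the correlations. Membership of $N_{\cdot K}$ in $\mathcal K$ is a linear feasibility problem. Since $N_{KK}=0$, it involves only the genes that are silent in the missing type. A single gene can satisfy it, and no marker of the missing type is needed.

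### 3.2. Several Missing Cell Types

We say that a set $S$ of types has *Dirichlet moments* if, for some $\kappa>0$ and $t_k>0$,
$$
C_{kl}=\kappa\{1+I(k=l)/t_k\},\qquad k,l\in S. \tag{2}
$$
A Dirichlet$(t_1,\dots,t_K)$ law satisfies (2) with $\kappa=t_0/(1+t_0)$, where $t_0=\sum_k t_k$. Only second moments are constrained, so the samples may all lie far from the boundary of the simplex. Such moments determine a factorization only up to a rotation, as is familiar from topic models (Anandkumar et al., 2012). Put
$$
\omega_k=\frac{w_k}{(1+t_k)^2},\qquad \delta_k=\omega_k\sqrt{t_k},\qquad \lambda_k=\omega_kt_k,\qquad \Lambda=\mathrm{diag}(\lambda_k).
$$

If every type has a marker gene, then $\mathcal K=\mathbb R_+^K$.

**Theorem 2** (Marker genes)**.** *Let $\mathcal K=\mathbb R_+^K$. Suppose that:*

*(i) the missing types have Dirichlet moments;*

*(ii) for each known type $k$, $C_{kl}$ has the same value $c_k\le C_{kk}$ for all missing $l$;*

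*(iii) the missing types can be ordered so that $w_l$ is strictly increasing and $\omega_l$ is non-increasing.*

*Then the truth is selected.*

The moments among the known types are arbitrary. For example, (i) and (ii) hold in a population where the pooled share of the missing types is split by an independent Dirichlet vector, and no known type is positively correlated with that share.

Markers can be dispensed with. Following Fu et al. (2018), call a cone $\mathcal L\subseteq\mathbb R^K_+$ *sufficiently scattered* if every $x\in\mathcal L^*$ satisfies $\|x\|\le\mathbf 1^\top x$, with equality only for multiples of coordinate vectors.

**Theorem 3** (Scattered signatures)**.** *Suppose that all $K$ types have Dirichlet moments with $t_k\ge1$, and can be ordered so that $w_k$ is strictly increasing and $\delta_k$ is non-increasing. If $\Lambda^{-1}\mathcal K$ is sufficiently scattered, the truth is selected. This holds for every $K_0$, including $K_0=0$.*

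The rescaling by $\Lambda$ comes from Proposition 1. Under (2), $N_{\cdot l}=\kappa^{-1}\Lambda(\mathbf 1-e_l)$, so $\Lambda^{-1}\mathcal K$ has to contain $\mathbf 1-e_l$ for each missing $l$. These are the directions in which the circular cone of the scattering condition touches the facets of the orthant.

## 4. Choice of Weights

Neither monotonicity requirement in Theorem 3 can be dropped.

**Proposition 2.** *Suppose that all types have Dirichlet moments.*

*(i) If two missing types have $t_k>t_l$ and $w_k\le w_l$, the truth is not selected. If $w_k<w_l$, there is a rival.*

*(ii) Let $K=4$, $K_0=0$ and $P>0$. Suppose that types 1 and 2 share their values of $(t,w)$, as do types 3 and 4. If $t_1<t_3$ and $\delta_1<\delta_3$, there are signatures for which $\Lambda^{-1}\mathcal K$ is sufficiently scattered and a rival exists. The conclusion persists under small perturbations that break the ties.*

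Thus any two parameter values that violate the ordering of the $\delta_k$ produce a counterexample. For the usual choices of weights this gives the following.

**Corollary 1.** *Suppose that the $\mu_k=\bar p_k$ are distinct and that all types have Dirichlet moments with $t_k=t_0\mu_k$. In (a)–(c), let $r_k=\mu_k^\gamma$.*

*(a) If $\mathcal K=\mathbb R_+^K$, $0<\gamma<2$, and $t_l\ge(2-\gamma)/\gamma$ for all missing $l$, the truth is selected.*

*(b) If $\Lambda^{-1}\mathcal K$ is sufficiently scattered, $1/2<\gamma<2$, and all $t_k\ge\max\{1,(5-2\gamma)/(2\gamma-1)\}$, the truth is selected.*

*(c) The end points of these intervals cannot be moved outward. If $\gamma\ge2$ and at least two types are missing, the truth is not selected. Rivals occur, with $\min_kt_k$ arbitrarily large, in problems with $\mathcal K=\mathbb R_+^K$ for every $\gamma<0$, and in problems with $\Lambda^{-1}\mathcal K$ sufficiently scattered for every $\gamma\le1/2$.*

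*(d) Let $r_k\propto\{\mu_k(1-\mu_k)\}^{1/2}$, so that ranges are proportional to standard deviations. If $\mathcal K=\mathbb R_+^K$ and $K\ge3$, the truth is selected for all large $t_0$. If $\Lambda^{-1}\mathcal K$ is only sufficiently scattered, rivals can occur for every $t_0$.*

In this setting, inverse-range weights work with markers and can fail without them. The choice $r_k=\mu_k$ turns the penalty into Pearson's chi-square distance, and it works in both cases once all $t_k\ge3$.

## 5. Consistency and Bias

Consider a sequence of problems with $K$, $K_0$, $\mu$ and $r$ fixed. The dimensions $m$ and $n$ may stay fixed or grow. Write $C_n=UU^\top/n$ and $\eta=\|\epsilon\|_{\mathrm{op}}/\sqrt{mn}$.

**Assumption 1** (Design)**.** *(i) The entries of $\Theta$ are bounded, and $s_k,\bar p_k$ are bounded away from $0$ and $\infty$. (ii) $C_n$ converges to a positive definite matrix $C$. (iii) The empirical distribution of the rows of $G$ converges weakly to a law $\nu$ whose support spans $\mathbb R^K$.*

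**Assumption 2** (Tuning)**.** *The parameter $a$ is bounded away from zero, $b\to0$, and $\eta^2/b\to0$.*

In this section $\mathcal K$ is the closed convex cone generated by the support of $\nu$. Write $\hat p_k=\hat c_k\hat u_k$, where $\hat u_k$ has mean one, taking $\hat u_k=\mathbf 1$ if $\hat p_k=0$. Let $\hat U$ have rows $\hat u_k$, and put $\hat G=\hat\Theta\,\mathrm{diag}(\hat s_k\hat c_k)$.

**Theorem 4** (Limit of the estimator)**.** *In (a) and (b), let Assumptions 1 and 2 hold and suppose that the truth is selected for $(C,\mathcal K,w)$.*

*(a) Every sequence of near-minimizers satisfies $\|\hat U-U\|_n+\|\hat G-G\|_m\to0$ and*
$$
\Big\|\hat p_k-\frac{\mu_k}{\bar p_kC_{kk}}\,p_k\Big\|_n\to0\quad(k\le K),\qquad
\frac{\hat s_k}{s_k}-\frac{\bar p_kC_{kk}}{\mu_k}\to0\quad(k\le K_0).
$$

*(b) Let $S_k$ be the set of genes expressed only in type $k$. Suppose also that $m^{-1}\sum_{j\in S_k}G_{jk}^2$ is bounded away from zero for every $k$, and that $C_{kl}<C_{kk}$ for all missing $l$ and $k\ne l$. Then*
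$$\|\hat U-U\|_n+\|\hat G-G\|_m=O(b+\eta^2/b).$$

*(c) In a fixed noiseless problem with a rival, $\hat U$ stays bounded away from $U$ as $b\to0$.*

For independent centered errors with bounded sub-Gaussian norm, $\eta=O(m^{-1/2}+n^{-1/2})$ with probability tending to one as $m,n\to\infty$ (Vershynin, 2018, Theorem 4.4.5). Taking $b\asymp m^{-1/2}+n^{-1/2}$ in (b) gives an error of that same order. This is the combined order of the least-squares errors when each factor is estimated with the other known.

Part (a) also shows a bias. Even if $\mu_k=\bar p_k$, the proportions are divided by $1+\mathrm{CV}_k^2$, and the mRNA amounts of the known types are multiplied by it. Normalizing the columns removes the bias in the proportions only if all the coefficients of variation agree. For the Dirichlet$(32,16,8,4,2)$ design of Liu et al., with means as reference values, the limiting ratio of the rarest type to the commonest is $11/16$ of its true value.

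The bias can be removed by regressing $\mathbf 1$ on the estimated rows, a use of the sum-to-one constraint that goes back at least to Zhong et al. (2013).

**Corollary 2.** *Let $\hat C=\hat U\hat U^\top/n$ and $\tilde P=\mathrm{diag}(\hat C^{-1}\mathbf 1)\hat U$. Under the conditions of Theorem 4(a), $\|\tilde P-P\|_n\to0$, whether or not $\mu_k=\bar p_k$. Under those of Theorem 4(b), the error is $O(b+\eta^2/b)$.*

## 6. Discussion

In the small-penalty limit, the population information in ARTdeConv has two separate effects. The ratios $\mu_k^2/r_k$ decide which factorization is chosen. The means $\mu_k$ then set the scale of each row, which is where the bias enters. The recovery conditions are inequalities in the weights, so they do not require the reference means to be exact.

Our results concern global near-minimizers, exact known signatures, and tuning as in Assumption 2. They do not show that the multiplicative updates find such a point, or that cross-validation chooses such tuning parameters. For several missing types with general second moments, Proposition 1 gives a necessary condition, and a full characterization remains open.

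# Supplementary Material

In Sections A–C, the $u_k$ may be any vectors with Gram matrix $C$, and norms and inner products of such vectors are those given by $C$. We write $A=B^{-1}$ and $u'_k=\sum_lA_{kl}u_l$, so that $F(B)=\sum_kw_k/\|u_k'\|^2$. Also $T=\mathrm{diag}(t_k)$.

## A. Proofs of Proposition 1 and Theorem 1

### A.1. Proof of Proposition 1

Let $B=I+E$ with $E\mathbf 1=0$. Then $A=I-E+O(\|E\|^2)$, so
$$\|u_k'\|^2=C_{kk}+2\sum_{l\ne k}E_{kl}(C_{kk}-C_{kl})+O(\|E\|^2).$$
Hence
$$
F(I+E)=F(I)-2\sum_{k\ne l}N_{kl}E_{kl}+O(\|E\|^2). \tag{S.1}
$$

If $N_{\cdot l}\notin\mathcal K$, separation gives $z\in\mathcal K^*$ with $N_{\cdot l}^\top z<0$. Put $E_{kl}=\varepsilon z_k$ and $E_{kk}=-\varepsilon z_k$ for $k\ne l$, with all other entries zero. The columns of $B$ are $(1-\varepsilon z_k)e_k$ for $k\ne l$, and $(1-\varepsilon z_l)e_l+\varepsilon z$. For small $\varepsilon>0$, $B$ is admissible and $B^{-1}U>0$. By (S.1), $F(B)>F(I)$. □

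### A.2. Proof of Theorem 1

The second claim is Proposition 1. For the first, let $B$ be admissible, with last column $z\in\mathcal K^*$. The row sums give $z_K=1$ and $B_{kk}=1-z_k>0$ for $k<K$. Thus
$$u'_K=u_K,\qquad u_k'=\frac{u_k-z_ku_K}{1-z_k}\quad(k<K).$$

Fix $k<K$, and put $\rho=C_{kK}/C_{kk}$, $\sigma=C_{KK}/C_{kk}$ and $Q=1-2\rho z_k+\sigma z_k^2>0$. Then $C_{kk}/\|u_k'\|^2=(1-z_k)^2/Q$. Direct expansion gives
$$
1-2(1-\rho)z_k-\frac{(1-z_k)^2}{Q}
=\frac{z_k^2}{Q}\Big\{(2\rho-1)(\sigma-2\rho+1)+2(1-\rho)\sigma(1-z_k)\Big\}.
$$
We have $\rho\ge1/2$ by hypothesis, and $\rho\le1$ because $N_{\cdot K}\in\mathcal K\subseteq\mathbb R^K_+$. Also $\sigma-2\rho+1=\|u_k-u_K\|^2/C_{kk}>0$. The expression in braces is therefore positive.

Multiply by $w_k/C_{kk}$ and sum over $k<K$. For $B\ne I$ this gives
$$F(B)<F(I)-2N_{\cdot K}^\top z\le F(I),$$
where the last step uses $N_{\cdot K}\in\mathcal K$ and $z\in\mathcal K^*$. □

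## B. Proof of Theorem 2

### B.1. A Preliminary Lemma

The lemma is a weak majorization inequality for the vertices of a simplex that encloses $q$ orthogonal vectors.

**Lemma 1.** *Let $0<t_1\le\dots\le t_q$, and let $B\ge0$ be an invertible $q\times q$ matrix with $B\mathbf 1=\mathbf 1$. Put $v_k=T^{-1/2}A^\top e_k$ and $\tau_k=\|v_k\|^{-2}$. Then*
$$\sum_{i\le j}\tau_{(i)}\le\sum_{i\le j}t_i,\qquad j=1,\dots,q.$$
*Equality for $j=q$ implies that $B$ is a permutation matrix.*

*Proof.* Since $\sum_kB_{lk}v_k=e_l/\sqrt{t_l}$, each $e_l/\sqrt{t_l}$ lies in the convex hull of the $v_k$.

Fix $j$ and project the $v_k$ onto the first $j$ coordinates. List the projections as $\tilde v_1,\dots,\tilde v_q$, with squared norms $d_1\ge\dots\ge d_q$. They span $\mathbb R^j$, so $d_j>0$. Projection does not increase norms, so $\tau_{(i)}\le1/d_i$ for $i\le j$.

Choose an orthonormal basis $f_1,\dots,f_j$ of $\mathbb R^j$ with $\tilde v_k\in\mathrm{span}(f_1,\dots,f_k)$ for $k\le j$, and set
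$$H=\sum_{i\le j}f_if_i^\top/d_i .$$
For every $k$,
$$\tilde v_k^\top H\tilde v_k\le d_k/d_{\min(k,j)}\le1 .$$
By convexity, the ellipsoid $\{x:x^\top Hx\le1\}$ contains $e_l/\sqrt{t_l}$ for $l\le j$. Hence $H_{ll}\le t_l$, and
$$\sum_{i\le j}\tau_{(i)}\le\mathrm{tr}\,H\le\sum_{l\le j}t_l .$$

For the equality case, note that $v_k^\top T^{1/2}Be_k=1$. The Cauchy–Schwarz inequality gives $\tau_k\le\sum_lt_lB_{lk}^2$, and so
$$\sum_k\tau_k\le\sum_lt_l\sum_kB_{lk}^2 .$$
The right side equals $\sum_l t_l$ only if each row of $B$ is a coordinate vector. □

### B.2. Completion of the Proof

Let $B$ be admissible. Since $\mathcal K=\mathbb R_+^K$, we have $B\ge0$. The block of $B$ with missing rows and known columns is zero. Hence the missing block is an invertible stochastic matrix, and for missing $l$ the vector $u'_l$ is an affine combination of the missing $u$'s.

*Known types.* For $k\le K_0$,
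$$u_k=B_{kk}u_k'+\sum_{l>K_0}B_{kl}u_l',\qquad 0<B_{kk}\le1 .$$
By (ii), $\langle u_k,u_l'\rangle=c_k$ for missing $l$. Taking the inner product with $u_k$ gives
$$C_{kk}=B_{kk}\langle u_k,u_k'\rangle+(1-B_{kk})c_k .$$
As $c_k\le C_{kk}$, it follows that $\langle u_k,u_k'\rangle\ge C_{kk}$. Therefore $\|u_k'\|^2\ge C_{kk}+\|u'_k-u_k\|^2$. The $k$-th term of $F$ is thus at most its value at $I$, with equality only if $u_k'=u_k$.

*Missing types.* Number them $1,\dots,q$ as in (iii). Then $t_l$ is strictly increasing. Apply Lemma 1 to the missing block. By (2), $\|u_l'\|^2=\kappa(1+1/\tau_l)$. These types therefore contribute $\kappa^{-1}\sum_lw_lh(\tau_l)$ to $F$, where $h(x)=x/(1+x)$.

Let $D_j=\sum_{l\le j}(\tau_{(l)}-t_l)$, which is non-positive by the lemma. The rearrangement inequality, concavity of $h$ and summation by parts give
$$
\begin{aligned}
\sum_lw_l\{h(\tau_l)-h(t_l)\}
&\le\sum_lw_l\{h(\tau_{(l)})-h(t_l)\}\le\sum_l\omega_l(\tau_{(l)}-t_l)\\
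&=\sum_{j<q}(\omega_j-\omega_{j+1})D_j+\omega_qD_q\le0 .
\end{aligned}
$$
Equality forces $D_q=0$, so the missing block is a permutation matrix. Since $w$ and $t$ are both strictly increasing, equality in the rearrangement step makes it the identity.

Hence $F(B)\ge F(I)$ implies $u_k'=u_k$ for all $k$, that is, $B=I$. □

## C. Proof of Theorem 3

### C.1. A Preliminary Lemma

The following inequality for dual bases builds on Ky Fan's trace bound.

**Lemma 2.** *Let $\Delta=\mathrm{diag}(\delta_k)$ with $\delta_1\ge\dots\ge\delta_K>0$. Let $x_k,y_k\in\mathbb R^K$, $k\le K$, satisfy $y_k^\top x_l=I(k=l)$, and put $\xi_k=1/\|\Delta y_k\|$. Then*
$$\sum_k\|x_k\|\ge\sum_k\delta_k\xi_{(k)} .$$

*Proof.* Renumber the pairs so that $\xi_1\le\dots\le\xi_K$, and put $\pi_k=\|x_k\|\,\|\Delta y_k\|$. Fix $j$, and let $\Pi$ be the orthogonal projector onto $\mathrm{span}(y_j,\dots,y_K)$.

The diagonal entries of $\Pi$ lie in $[0,1]$ and sum to $K-j+1$. Moreover $\big(\sum_{k\ge j}y_kx_k^\top\big)\Pi=\Pi$. Therefore
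$$
\sum_{k\ge j}\delta_k\le\mathrm{tr}(\Delta\Pi)=\sum_{k\ge j}x_k^\top\Pi\Delta y_k\le\sum_{k\ge j}\pi_k .
$$
With $\xi_0=0$, it follows that
$$
\sum_k\|x_k\|-\sum_k\delta_k\xi_k=\sum_k(\pi_k-\delta_k)\xi_k=\sum_j(\xi_j-\xi_{j-1})\sum_{k\ge j}(\pi_k-\delta_k)\ge0 .\qquad\square
$$

### C.2. Completion of the Proof

Number the types as in the theorem. We will not use which of them are known. The function $\sqrt t/(1+t)^2$ decreases on $[1,\infty)$, and $\delta_k/w_k$ is strictly decreasing, so $t_k$ is strictly increasing.

For admissible $B$, put $x_k=\Lambda Be_k$ and $y_k=\Lambda^{-1}A^\top e_k$. These are dual bases, and $x_k\in(\Lambda^{-1}\mathcal K)^*$. Since $B\mathbf 1=\mathbf 1$,
$$
\sum_k\mathbf 1^\top x_k=\sum_k\lambda_k=\sum_k\delta_k\sqrt{t_k}. \tag{S.2}
$$
Since $\Delta=T^{-1/2}\Lambda$, (2) gives $\|u_k'\|^2=\kappa(1+\|\Delta y_k\|^2)$. Thus
$$\kappa F(B)=\sum_kw_k\psi(\xi_k),\qquad\psi(\xi)=\frac{\xi^2}{1+\xi^2}.$$

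The function $\psi$ is not concave, but it lies below its tangent at any $z\ge1$. Indeed, for $\xi\ge0$,
$$
\psi(z)+\psi'(z)(\xi-z)-\psi(\xi)=\frac{(\xi-z)^2(2z\xi+z^2-1)}{(1+z^2)^2(1+\xi^2)}\ge0 .
$$
Take $z=\sqrt{t_k}$, for which $w_k\psi'(z)=2\delta_k$. The rearrangement inequality, Lemma 2 and (S.2) give
$$
\begin{aligned}
\kappa\{F(B)-F(I)\}&\le\sum_kw_k\{\psi(\xi_{(k)})-\psi(\sqrt{t_k})\}\\
&\le2\sum_k\delta_k(\xi_{(k)}-\sqrt{t_k})\le2\sum_k\big(\|x_k\|-\mathbf 1^\top x_k\big).
\end{aligned}
$$

By scattering, the last sum is at most zero, and it vanishes only if every $x_k$ is a multiple of a coordinate vector. In that case $B$, being invertible with unit row sums, is a permutation matrix. Strict monotonicity of $w$ and $t$ then gives $F(B)<F(I)$ unless $B=I$. □

## D. Proofs for Section 4

### D.1. Proof of Proposition 2

(i) The transposition of $k$ and $l$ is admissible and preserves non-negativity of $U$. It changes $\kappa F$ by $(w_l-w_k)\{h(t_k)-h(t_l)\}$.

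(ii) Let $Z$ fix $e_1+e_2$ and $e_3+e_4$. In the orthonormal basis $(e_1-e_2)/\sqrt2$, $(e_3-e_4)/\sqrt2$ of the complementary plane, let it act by
$$\begin{pmatrix}\cos\varphi&\sin\chi\\ \sin\varphi&\cos\chi\end{pmatrix}.$$
Put $B=\Lambda^{-1}Z\Lambda$. Then $B\mathbf 1=\mathbf 1$, and each $x_k=\Lambda Be_k=\lambda_kZe_k$ satisfies $\|x_k\|=\mathbf 1^\top x_k$.

We have $\|u_k'\|^2=\kappa(1+a_k)$ with $a_k=\|\Delta Z^{-\top}e_k\|^2/\lambda_k^2$. Explicitly,
$$
a_1=a_2=\frac1{2\lambda_1^2}\Big\{\delta_1^2+\frac{\delta_1^2\cos^2\chi+\delta_3^2\sin^2\chi}{\cos^2(\varphi+\chi)}\Big\},\qquad
a_3=a_4=\frac1{2\lambda_3^2}\Big\{\delta_3^2+\frac{\delta_3^2\cos^2\varphi+\delta_1^2\sin^2\varphi}{\cos^2(\varphi+\chi)}\Big\}.
$$
The derivative of $w_k/(1+x)$ at $x=1/t_k$ is $-\lambda_k^2/\omega_k$. So, up to terms of order four in the angles,
$$
\kappa\{F(I)-F(B)\}=(\omega_1t_1+\omega_3t_3)(\varphi+\chi)^2+(\delta_3^2-\delta_1^2)\Big(\frac{\chi^2}{\omega_1}-\frac{\varphi^2}{\omega_3}\Big).
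$$
Using $\delta_k^2=\omega_k^2t_k$, the determinant of this quadratic form is $(\delta_3^2-\delta_1^2)(t_1-t_3)<0$. Hence some small angles give $F(B)>F(I)$ and $B^{-1}U>0$.

Replace $B$ by $(1-\varepsilon)B+\varepsilon\mathbf 1\mathbf 1^\top/4$ with $\varepsilon>0$ small. Both inequalities persist, and now $\|x_k\|<\mathbf 1^\top x_k$ for all $k$. These strict inequalities also survive small changes of $t$, $w$ and the samples, and they are all that the remaining step uses.

Let $\mathcal D$ be the cone generated by $e_1,\dots,e_4,x_1,\dots,x_4$. By the triangle inequality, $\|x\|\le\mathbf 1^\top x$ on $\mathcal D$, with equality only on the coordinate rays. Thus $\mathcal D^*$ is a sufficiently scattered polyhedral cone in $\mathbb R^4_+$. It is full-dimensional because $\mathcal D$ is pointed. Take the rows of $G$ to be generators of $\Lambda\mathcal D^*$. Then $B$ is a rival. □

### D.2. Proof of Corollary 1

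For $r_k=\mu_k^\gamma$,
$$w_k\propto t_k^{2-\gamma},\qquad\omega_k\propto\frac{t_k^{2-\gamma}}{(1+t_k)^2},\qquad\delta_k\propto\frac{t_k^{5/2-\gamma}}{(1+t_k)^2}.$$
For $c<2$, the function $t^c/(1+t)^2$ decreases on $t>0$ wherever $t\ge c/(2-c)$. Theorems 2 and 3 now give (a) and (b). For $c\ge2$ the function is strictly increasing.

For the counterexamples we need positive cohorts with Dirichlet moments. Given rational $\mu$ and any $t_0>0$, let a fraction $\mu_j$ of the samples equal
$$(1-\rho)\mu+\rho e_j,\qquad\rho=(1+t_0)^{-1/2}.$$
This cohort has means $\mu$ and satisfies (2) with $t_k=t_0\mu_k$. The entries of its matrix $U$ tend to one as $t_0\to\infty$.

In (c), the claim for $\gamma\ge2$ is Proposition 2(i), and the claim for $\gamma\le1/2$ is Proposition 2(ii). For $\gamma<0$, take $K=3$, $K_0=0$, $\mathcal K=\mathbb R^3_+$ and $\mu=(\varepsilon,2\varepsilon,1-3\varepsilon)$ with $\varepsilon$ rational. With $\sigma=\varepsilon/3$, put
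$$A=\begin{pmatrix}2&-4&3\\0&4&-3\\-\sigma&2\sigma&1-\sigma\end{pmatrix}.$$
Its rows $A_k$ satisfy
$$e_1=\frac{A_1+A_2}{2},\qquad e_3=\frac{\sigma A_1+2A_3}{2+\sigma},\qquad e_2=\frac{A_2+3e_3}{4}.$$
So $B=A^{-1}$ is stochastic, hence admissible. As $t_0\to\infty$,
$$\kappa F(B)=\sum_kw_k-\frac{V(A)}{t_0}+O(t_0^{-2}),\qquad V(A)=\sum_{k,l}\frac{w_kA_{kl}^2}{\mu_l}.$$
In $V(A)-V(I)$, the third row contributes $-\varepsilon/3+O(\varepsilon^2)$ and the other two contribute $O(\varepsilon^{1-\gamma})$. The difference is negative for small $\varepsilon$. For large $t_0$ we then have $F(B)>F(I)$ and $AU>0$, so $B$ is a rival.

In (d), $w_k$ increases strictly with $\mu_k$. So does $r_k$, because $\mu_k+\mu_l<1$ when $K\ge3$. Since $t_0^2\omega_k\to1/r_k$, Theorem 2 applies for large $t_0$. On the other hand,
$$\delta_k\propto t_k^2(1+t_k)^{-2}(1-\mu_k)^{-1/2}$$
increases strictly with $\mu_k$ for every $t_0$, so Proposition 2(ii) applies. □

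## E. Proofs for Section 5

### E.1. Proof of Theorem 4

Let $F_n$ be the score computed from $C_n$. Put $\hat X=\hat G\hat U$, $\hat F=\sum_kw_k/\|\hat u_k\|_n^2$ and
$$
\zeta^2=\|\hat X-X\|_{mn}^2+\sum_{k\le K_0}\|\hat\theta_k-\theta_k\|_m^2,\qquad
W=\sum_k\frac{\|\hat u_k\|_n^2}{r_k}\Big(\hat c_k-\frac{\mu_k}{\|\hat u_k\|_n^2}\Big)^2 .
$$

*Step 1: a basic inequality.* Compare the near-minimizer with the true factorization. Scale its rows optimally as in (1), and shrink its missing signatures so that the $\alpha_2$ term tends to zero. Since $\hat X-X$ has rank at most $2K$,
$$
\frac{2}{mn}\big|\mathrm{tr}\{\epsilon^\top(\hat X-X)\}\big|\le2\sqrt{2K}\,\eta\|\hat X-X\|_{mn}\le\tfrac12\|\hat X-X\|^2_{mn}+4K\eta^2 .
$$
For a constant $c_0>0$ we obtain
$$
c_0\zeta^2+b\{F_n(I)-\hat F+W\}\le b^2+4K\eta^2. \tag{S.3}
$$
As $\|\hat u_k\|_n\ge1$, we have $\hat F\le\sum_k w_k$. Hence $\zeta\to0$.

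*Step 2: reduction to a $K\times K$ matrix.* We show that there are bounded matrices $A$ and $B$ with
$$
\|\hat U-AU\|_n+\|\hat G-GB\|_m+\|BA-I\|=O(\zeta). \tag{S.4}
$$
In this step $A$ is only an approximate inverse of $B$.

By Assumption 1, the $K$-th singular values of $G/\sqrt m$, $U/\sqrt n$ and $X/\sqrt{mn}$ are eventually bounded away from zero. The same then holds for $\hat X/\sqrt{mn}$.

Rescale the factors as $\hat X=\tilde G\tilde U$, where the rows $\tilde u_k$ of $\tilde U$ have $\|\tilde u_k\|_n=1$. By non-negativity, each rank-one term is entrywise at most $\hat X$, so $\|\tilde G\|_m=O(1)$. Both normalized factors are therefore bounded. Their product has $K$-th singular value bounded away from zero, so each of them does too. Using pseudoinverses,
$$
\tilde U=\tilde G^+\hat X=(\tilde G^+G)U+O(\zeta),\qquad \tilde G=\hat X\tilde U^+=G(U\tilde U^+)+O(\zeta).
$$
The errors are in $\|\cdot\|_n$ and $\|\cdot\|_m$, and the two $K\times K$ matrices in parentheses are bounded.

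Thus $\tilde u_k\ge0$ is within $O(\zeta)$ of a vector $z$ with bounded entries and $\|z\|_n\to1$. Its mean is at least $\|z\|_n^2/\|z\|_\infty-O(\zeta)$, which is bounded away from zero. That mean equals $1/\|\hat u_k\|_n$, so the rescaling factors are bounded above and below. Undoing them gives the first two bounds in (S.4). The third follows from $\|G(BA-I)U\|_{mn}=O(\zeta)$.

We record four consequences.

1. Taking row means gives $A\mathbf 1=\mathbf 1+O(\zeta)$, and hence $B\mathbf 1=\mathbf 1+O(\zeta)$.
2. Since $\hat G\ge0$, the negative part of $GB$ has $\|\cdot\|_m$ norm $O(\zeta)$.
3. For $k\le K_0$, the $k$-th column of $\hat G$ is $\hat s_k\hat c_k\hat\theta_k$. This column and $\hat\theta_k$ both have norms bounded above and below. So $Be_k$ is within $O(\zeta)$ of a positive multiple of $e_k$.
4. $\hat F=F_n(B)+O(\zeta)$.

*Step 3: part (a).* Let $B_\infty$ be a limit point of $B$. It is invertible by (S.4). By consequence 2 and weak convergence, $g^\top B_\infty\ge0$ for $\nu$-almost every $g$, and hence for all $g\in\mathcal K$. With consequences 1 and 3, $B_\infty$ is admissible.

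Dividing (S.3) by $b$ and using consequence 4 gives $F(B_\infty)\ge F(I)$. By selection, $B_\infty=I$. Thus $B\to I$, and then $W\to0$ by (S.3). This gives $\|\hat U-U\|_n+\|\hat G-G\|_m\to0$ and $\hat c_k\to\mu_k/C_{kk}$. The stated limits follow from $\hat p_k=\hat c_k\hat u_k$ and the definitions of $G$ and $\hat G$.

*Step 4: part (b).* Put $E=B-I$ and $d=\|E\|$, so that $d\to0$. For $j\in S_k$ we have $(GB)_{jl}=G_{jk}B_{kl}$. Consequence 2 therefore gives $E_{kl}\ge-O(\zeta)$ for $k\ne l$. Consequences 1 and 3 give $E\mathbf 1=O(\zeta)$, and $E_{kl}=O(\zeta)$ when $l$ is known and $k\ne l$.

For missing $l$ and $k\ne l$, the coefficients $N_{kl}$ computed from $C_n$ are eventually bounded below by a positive constant. The expansion (S.1) holds uniformly for these $C_n$, with an additional error $O(\zeta)$. Hence, for some $c_1>0$ and eventually,
$$F_n(I)-\hat F\ge 2c_1d-O(d^2+\zeta)\ge c_1d-O(\zeta).$$
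Substituting into (S.3),
$$c_0\zeta^2+c_1bd\le b^2+4K\eta^2+O(b\zeta).$$
Since $O(b\zeta)\le c_0\zeta^2/2+O(b^2)$, we obtain $\zeta=O(b+\eta)$ and $d=O(b+\eta^2/b)$. Finally $2\eta\le b+\eta^2/b$, so (S.4) proves (b).

*Step 5: part (c).* Let $B$ be a rival. Compare the near-minimizer with the factorization $(GB)(B^{-1}U)$, scaled as in Step 1. This gives $\hat F\ge F(B)-b$. If $\hat U\to U$ along a sequence with $b\to0$, then $\hat F\to F(I)<F(B)$, a contradiction. □

### E.2. Proof of Corollary 2

The columns of $P$ sum to one, so $U^\top\bar p=\mathbf 1$. Multiplying by $U/n$ gives $C_n\bar p=\mathbf 1$. Hence $P=\mathrm{diag}(C_n^{-1}\mathbf 1)U$.

Since $\|\hat C-C_n\|=O(\|\hat U-U\|_n)$ and $C$ is positive definite, $\|\tilde P-P\|_n=O(\|\hat U-U\|_n)$. Both claims now follow from Theorem 4. □
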